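# Recovering Sparse Ranking Models in Polynomial Time up to the Information Limit: The Case of Fixed-Order Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution over rankings is often observed only through marginals, such as the share of a population that puts an item in a given position. Jagabathula and Shah asked how many random rankings can be recovered exactly from such data, and by what algorithm. For marginals of order $m$ on $n$ items, their method recovers about $n^m\log n$ rankings, although the data have dimension $D=\Theta(n^{2m})$. We close this gap for every type of position marginal of fixed order. For each fixed $\varepsilon>0$, we recover $(1-\varepsilon)D$ rankings and their weights in polynomial time, whereas no estimator recovers $(1+\varepsilon)D$. The computational and statistical thresholds therefore coincide, including the leading constant. For first-order marginals, the recoverable sparsity rises from $n\log n$ to $(1-\varepsilon)n^2$.

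## 1 Introduction

A distribution over the rankings of $n$ items has $n!$ parameters, while polls and tracking systems typically record only low-order summaries of it (Diaconis, 1988). Different distributions can have the same summaries, so recovery needs an assumption. A standard one is sparsity: the population consists of $K$ types, each with its own ranking (Jagabathula & Shah, 2008; Farias et al., 2013).

In the worst case, first-order marginals do not determine even two rankings. Jagabathula & Shah (2011) therefore considered $K$ uniformly random rankings with random weights. Their Questions Two to Four ask for a recovery algorithm, for the sparsity up to which recovery succeeds, and for the limits of any algorithm. Their positive answer requires every ranking to have a *witness*, an entry of the data to which no other ranking contributes. This confines the method to roughly the square root of the dimension of the data.

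We work in the regime without witnesses, where each entry mixes on the order of $n^m$ rankings.

| Marginals | Jagabathula & Shah (2011) | This paper (optimal) |
|---|---|---|
| item to position | $(1-\varepsilon)\,n\log n$ | $(1-\varepsilon)\,n^2$ |
| $m$-set to $m$-set | $(1-\varepsilon)\,n^m\log n/m!$ | $(1-\varepsilon)\,n^{2m}/(m!)^2$ |
| $m$-tuple to $m$-tuple | order $n^m\log n$ | $(1-\varepsilon)\,n^{2m}/m!$ |

*Table 1. Number of random rankings that are recovered exactly.*

**Contribution.** The paper establishes three things.

1. **Efficient recovery at the threshold:** A polynomial-time algorithm recovers any $K\le(1-\varepsilon)D$ random rankings (Theorem 4.1). A counting argument shows that this is optimal (Theorem 4.2).
2. **Decoding an almost full subspace:** We find random permutation matrices from their linear span, even when it has a $1-\varepsilon$ fraction of the largest possible dimension (Theorem 4.4).
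3. **Sparsest fit:** In the same range, the algorithm solves the associated $\ell_0$ minimization problem (Corollary 4.5).

## 2 Related Work

**Sparse Ranking Models.** The closest work is that of Jagabathula & Shah (2011, Theorems III.3 and III.4), summarized in Table 1. The running time of their algorithm is exponential in $K$. They also give a converse based on Fano's inequality. Farias et al. (2013) use witnesses for other kinds of choice data. Farias et al. (2020) fit sparse models to noisy marginals, aiming to approximate the data rather than to identify the rankings.

**Lattice Methods.** Our first stage is the orthogonal lattice method that Nguyen & Stern (1999) used for hidden subset sums. Its analysis follows the pattern of Frieze (1986); see Hsu et al. (2017) for a related use in learning. The method yields the span of the hidden vectors, and the difficulty is to extract the vectors themselves. For dense binary vectors, the polynomial-time method of Coron & Gini (2020) uses on the order of $K^2$ coordinates.

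**Sparse Vectors in Subspaces.** Spielman et al. (2012) recover $K$ sparse vectors with independent entries from their span, and $O(K\log K)$ coordinates suffice for this (Adamczak, 2016). Our entries are dependent, and the dimension barely exceeds $K$. We use a power iteration of the kind familiar from independent component analysis and tensor decomposition (Hyvärinen, 1999; Anandkumar et al., 2014). Enumerating a constant-size seed to gain a constant factor of signal is an idea of Alon et al. (1998) for planted cliques.

**Extreme Eigenvalues.** Our conditioning bound adapts the barrier method of Batson et al. (2012) and Spielman & Srivastava (2012), which Srivastava & Vershynin (2013) applied to random vectors. We need potentials of higher degree, as used for sparsification by Allen-Zhu et al. (2015).

## 3 Rankings and Their Marginals

This section fixes the observation model and the random model.

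**Notation.** A ranking $\sigma\in S_n$ maps items to positions. Fix $m\ge1$ and a partition $\lambda=(n-m,\lambda_2,\lambda_3,\dots)$ whose parts after the first do not depend on $n$. Put
$$Q=n^m,\qquad q=9m,\qquad R=q+1,\qquad \omega=e^{2\pi\mathrm i/R}.$$
For complex vectors, $c\cdot a=\sum_kc_ka_k$ without conjugation, and $c^{q}$ is the entrywise power. Data matrices are treated as Euclidean vectors, and linear maps carry the operator norm.

Constants $C$ may depend on $m$, $\varepsilon$ and the weight interval below, and $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-r})$ for every $r$. Polynomially many such events hold simultaneously w.o.p.

**Marginals.** A *pattern* is a tuple of disjoint subsets of $[n]$ of sizes $\lambda_2,\lambda_3,\dots$. There are at most $Q$ patterns. Let $P_\sigma$ be the matrix indexed by patterns with
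$$(P_\sigma)_{I,J}=\mathbf 1[\sigma(I)=J].$$
For $m=1$ it is the usual permutation matrix, which we denote by $\Pi_\sigma$.

For every $\lambda$, the matrix $\Pi_\sigma$ is a linear function of $P_\sigma$. Indeed, the sum of $(P_\sigma)_{I,J}$ over $I\ni i$ and $J\ni j$ takes one value if $\sigma(i)=j$ and a smaller one otherwise, and the constant $1$ is a row sum.

**Dimension.** Let $D=D(n)=\dim\operatorname{span}\{P_\sigma:\sigma\in S_n\}$, so that $D\le Q^2$. By Young's rule, $D=\sum_\nu d_\nu^2$, where $\nu$ runs over the partitions dominating $\lambda$ and $d_\nu$ is the dimension of the corresponding irreducible representation. By the hook length formula, $D(n)$ is a polynomial of degree $2m$ for large $n$ (see Sagan, 2001). For $m=1$ it equals $(n-1)^2+1$.

**Definition 1** (Jagabathula & Shah, 2011). In the *random model*, $\sigma_1,\dots,\sigma_K$ are uniform on $S_n$ and $w_1,\dots,w_K$ are uniform on a fixed interval $[w_-,w_+]$ with $0<w_-<w_+$, all independently. The observation is
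$$M=\sum_{k=1}^Kw_kP_{\sigma_k}.$$

We write $V=\operatorname{span}\{P_{\sigma_1},\dots,P_{\sigma_K}\}$ and $X(c)=\sum_kc_kP_{\sigma_k}$.

## 4 Recovery from Marginals

We first state the threshold and then build the algorithm that attains it. The proofs are collected in Appendix A.

**The Recovery Threshold.**

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$ and let $K\le(1-\varepsilon)D$. There is a deterministic polynomial-time algorithm that reads $B=O(Q^4\log n)$ bits of each entry of $M$ and, with probability $1-O(n^{-2})$, returns exactly the set $\{\sigma_1,\dots,\sigma_K\}$. It also returns the weights to within $O(Q2^{-B})$.*

Unlimited time and precision do not improve the leading term.

**Theorem 4.2.** *Fix $\varepsilon>0$ and let $(1+\varepsilon)D\le K\le2^n$. Every estimator that is given $M$ exactly returns $\{\sigma_1,\dots,\sigma_K\}$ with probability $o(1)$.*

**From Marginals to the Span.** Because the weights are random, the short integer relations among the entries of $M$ are those that every $P_{\sigma_k}$ satisfies. Lattice reduction finds them.

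**Theorem 4.3.** *W.o.p., a rational basis of $V$ can be computed in polynomial time from $O(Q^4\log n)$ bits of each entry of $M$.*

It remains to find the rankings in $V$. We can compute with a matrix $X(c)$, but we do not see its coefficient vector $c$. The goal is to drive $c$ towards a coordinate vector.

**Raising Coefficients to a Power.** The following linear statistics let us estimate $c^q$ without bias.

**Definition 2.** A *group* is a list $(i_0,\dots,i_{R-1})$ of distinct items. A *frame* $p$ consists of $m$ disjoint groups $(i_{s,0},\dots,i_{s,R-1})$, $s=1,\dots,m$. For a set $J$ of $m$ positions, the *phase statistic* is
$$a_{p,J}(\sigma)=\sum_{r_1,\dots,r_m=0}^{R-1}\omega^{r_1+\dots+r_m}\,\mathbf 1\big[\sigma(\{i_{1,r_1},\dots,i_{m,r_m}\})=J\big].$$
We write $a_{p,J}\in\mathbb C^K$ for the vector of its values at $\sigma_1,\dots,\sigma_K$.

The statistic is linear in $P_\sigma$, so $c\cdot a_{p,J}$ can be read from $X(c)$.

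**Definition 3.** A *block of size $b$* consists of $mb$ disjoint groups, divided into $m$ classes of $b$ groups. Its $b^m$ frames take one group from each class. Its *power map* is
$$F(c)=(Rb)^{-m}\sum_{p,J}(c\cdot a_{p,J})^q\,a_{p,J}.$$

The roots of unity cancel all terms that involve two different rankings, and we will see that $\mathbb EF(c)=c^q$.

**Returning to the Span.** Choose a constant $\delta\in(0,1/4)$ such that $D(\lceil(1-3\delta)n\rceil)\ge(1-\varepsilon/2)D(n)$ for large $n$. A *training set* is a set of $\lceil(1-3\delta)n\rceil$ items.

Consider the entries $(P_\sigma)_{I,J}$ with $I$ inside the training set, as functions of $\sigma$. Let $\varphi_1,\dots,\varphi_N$ be an orthonormal basis of their real span under the uniform distribution, and put
$$v(\sigma)=N^{-1/2}(\varphi_j(\sigma))_{j\le N},\qquad G_{kl}=v(\sigma_k)\cdot v(\sigma_l),\qquad H=G^{-1}.$$
We will show that $H$ exists and has bounded norm. This is the step that needs $K\le(1-\varepsilon)D$.

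The form $c\cdot Gc'$ is observable. It equals $N^{-1}x\cdot\Sigma^+x'$, where $x,x'$ list the training entries of $X(c),X(c')$. Here $\Sigma^+$ is the pseudoinverse of the second-moment matrix of these entries under a uniform ranking, which is rational and computable in polynomial time.

Now let $y$ be a known linear combination of the vectors $a_{p,J}$. The functional $X(c')\mapsto c'\cdot y$ is also observable. Representing it with respect to the form, which is a linear system, gives $X(Hy)$. In particular, we can compute $X(HF(c))$ from $X(c)$.

**The Decoding Algorithm.** Let $t$ be a large constant and $L=\lceil\log_2\log_2n\rceil$. Set aside $\lceil\delta n\rceil$ *check items*. On other items, fix $qt$ disjoint *seed frames*, divided into $q$ batches of $t$.

For each remaining item $i$, fix a *layout*. It consists of the following disjoint parts, which avoid the check and seed items:

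- a training set, which defines $H$;
- blocks of sizes $b_\ell=\lfloor\delta n/(2mR(\ell+1)^2)\rfloor$ with power maps $F_\ell$, for $0\le\ell\le L$;
- a pair of *reading frames* whose item sets meet exactly in $i$.

The blocks use at most $\delta n$ items in total, so layouts exist. For every assignment $\tau$ of distinct positions to the seed items, proceed as follows.

1. For each remaining item $i$, use its layout in these steps.
   - **(a) Seed.** For a seed frame $p$, let $J_p=\tau(\{i_{1,0},\dots,i_{m,0}\})$. Let $y^{(s)}$ be the sum of $a_{p,J_p}$ over batch $s$, and put
   $$c^{[0]}=\frac1{2^qq!}\sum_{\chi\in\{\pm1\}^q}\chi_1\cdots\chi_q\;HF_0\Big(\sum_{s=1}^q\chi_sHy^{(s)}\Big).$$
   - **(b) Iterate.** For $\ell=1,\dots,L$, put $c^{[\ell]}=HF_\ell(c^{[\ell-1]})$.
   - **(c) Read.** For each reading frame $p$, take the union of the sets $J$ for which $|c^{[L]}\cdot a_{p,J}|$ exceeds half of its maximum over $J$. Let $\tau(i)$ be the unique position in both unions.
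2. Find $X\in V$ with $X_{I,J}=\mathbf 1[\tau(I)=J]$ for all $J$ and all patterns $I$ without check items. If $X=P_\sigma$ for a ranking $\sigma$, output $\sigma$.

An assignment is discarded as soon as a step is undefined.

**Theorem 4.4.** *Let $K\le(1-\varepsilon)D$. Given a rational basis of $V$, the decoding algorithm runs in polynomial time. With probability $1-O(n^{-2})$, the matrices $P_{\sigma_k}$ are linearly independent and the set of outputs is $\{\sigma_1,\dots,\sigma_K\}$.*

The idea is that a correct seed makes one coefficient exceed $\|c\|_2/\sqrt Q$ by a large constant factor, and each iteration at least squares this factor until it is a power of $n$. Since the initial advantage is only constant, the proof cannot afford logarithmic losses in the Euclidean norm.

**Sparsest Fit.** Successful decoding also rules out any other sparse explanation of the data.

**Corollary 4.5.** *Let $K\le(1-\varepsilon)D$. With probability $1-O(n^{-2})$, the sum $\sum_kw_kP_{\sigma_k}$ is the only representation of $M$ by at most $K$ rankings, even if negative weights are allowed.*

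## 5 Discussion, Conclusion and Future Work

**Practical Considerations.** The exponent of the running time depends on $m$ and $\varepsilon$, and our bound on it is large. The algorithm also needs very precise data, as does any method in this regime. With $B$ bits per entry there are at most $(CK2^B)^{Q^2}$ observations, and an estimate is correct for at most $K^K$ of the $(n!)^K$ tuples of rankings. Hence $K=\Theta(D)$ forces $B=\Omega(n\log n)$.

**Conclusion.** For position marginals of any fixed order, the dimension of the data is the threshold both for recovery and for recovery in polynomial time.

**Future Work.** We do not know whether the exponent can be made independent of $\varepsilon$. Orders $m$ that grow with $n$, and non-uniform rankings, are also outside our analysis.

## References

- Adamczak, R. A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries. *JMLR*, 2016.
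- Allen-Zhu, Z., Liao, Z., Orecchia, L. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.
- Alon, N., Krivelevich, M., Sudakov, B. Finding a large hidden clique in a random graph. *Random Struct. Algorithms*, 1998.
- Anandkumar, A., Ge, R., Hsu, D., Kakade, S., Telgarsky, M. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- Batson, J., Spielman, D., Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- Bobkov, S., Tetali, P. Modified logarithmic Sobolev inequalities in discrete settings. *J. Theoret. Probab.*, 2006.
- Boucheron, S., Bousquet, O., Lugosi, G., Massart, P. Moment inequalities for functions of independent random variables. *Ann. Probab.*, 2005.
- Coron, J.-S., Gini, A. A polynomial-time algorithm for solving the hidden subset sum problem. *CRYPTO*, 2020.
- Diaconis, P. *Group Representations in Probability and Statistics*. IMS, 1988.
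- Farias, V., Jagabathula, S., Shah, D. A nonparametric approach to modeling choice with limited data. *Management Science*, 2013.
- Farias, V., Jagabathula, S., Shah, D. Inferring sparse preference lists from partial information. *Stochastic Systems*, 2020.
- Frieze, A. On the Lagarias–Odlyzko algorithm for the subset sum problem. *SIAM J. Comput.*, 1986.
- Gao, F., Quastel, J. Exponential decay of entropy in the random transposition and Bernoulli–Laplace models. *Ann. Appl. Probab.*, 2003.
- Hsu, D., Shi, K., Sun, X. Linear regression without correspondence. *NIPS*, 2017.
- Hyvärinen, A. Fast and robust fixed-point algorithms for independent component analysis. *IEEE Trans. Neural Networks*, 1999.
- Jagabathula, S., Shah, D. Inferring rankings under constrained sensing. *NIPS*, 2008.
- Jagabathula, S., Shah, D. Inferring rankings using constrained sensing. *IEEE Trans. Inf. Theory*, 57(11), 2011.
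- Lenstra, A., Lenstra, H., Lovász, L. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.
- Nguyen, P., Stern, J. The hardness of the hidden subset sum problem and its cryptographic implications. *CRYPTO*, 1999.
- Sagan, B. *The Symmetric Group*. Springer, 2001.
- Spielman, D., Srivastava, N. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 2012.
- Spielman, D., Wang, H., Wright, J. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.
- Srivastava, N., Vershynin, R. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.

## Appendix A: Proofs

The first two parts control the matrix $H$ and the power map. The third proves the recovery results, and the fourth proves the converse.

### A.1 Conditioning Results

**Lemma A.1.** *Let $\sigma$ be uniform and $v=TP_\sigma$, where $T$ is a linear map with $\|T\|=O(Q^{-1/2})$ and $\mathbb Evv^*\preceq I/N$. For every fixed $\Gamma\succeq0$, w.o.p.*
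$$\sqrt{v^*\Gamma v}\le\sqrt{\operatorname{tr}\Gamma/N}+C\sqrt{\|\Gamma\|/n}\,\log n .$$

*Proof.* Assume $\|\Gamma\|=1$ and let $g(\sigma)=\|\Gamma^{1/2}TP_\sigma\|_2$. Then $\mathbb Eg\le\sqrt{\operatorname{tr}\Gamma/N}$. By convexity, for each $\sigma$ there is a $Z$ with $\|Z\|_2=O(Q^{-1/2})$ such that $g(\sigma)-g(\sigma')\le\langle Z,P_\sigma-P_{\sigma'}\rangle$ for all $\sigma'$.

Let $\sigma'$ run over the rankings obtained from $\sigma$ by transposing two items. A transposition changes $O(Q/n)$ entries of $P_\sigma$, and each entry is changed by at most $mn$ transpositions. Cauchy–Schwarz gives
$$\sum_{\sigma'}(g(\sigma)-g(\sigma'))_+^2\le C\,\frac Qn\,mn\,\|Z\|_2^2=O(1).$$
The modified logarithmic Sobolev inequality for random transpositions (Gao & Quastel, 2003; Bobkov & Tetali, 2006) states that every $f>0$ satisfies
$$\operatorname{Ent}(f)\le\frac Cn\,\mathbb E\sum_{\sigma'}(f(\sigma)-f(\sigma'))(\log f(\sigma)-\log f(\sigma')).$$
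Thus $\operatorname{Ent}(e^{\theta g})\le C\theta^2n^{-1}\mathbb Ee^{\theta g}$ for $\theta\ge0$. Herbst's argument yields $\Pr(g\ge\mathbb Eg+x)\le e^{-nx^2/C}$. Take $x=n^{-1/2}\log n$. ∎

**Lemma A.2.** *Let $v$ be as in Lemma A.1, with $\|v\|_2\le1$ and $n\le N\le Q^2$. Let $G$ be the Gram matrix of $K\le N$ independent copies of $v$. Then w.o.p.:*

*(i) $G\preceq CI$.*

*(ii) If $\|v\|_2=1$ always and $K\le(1-\eta)N$ for a fixed $\eta\in(0,1)$, then $G\succeq I/C_\eta$.*

*Proof.* We add the vectors one at a time. We keep a barrier $z_k>0$ above the spectrum in case (i) and below it in case (ii). Put $\eta=1$ in case (i).

Let $G_k$ be the Gram matrix of $v_1,\dots,v_k$, with eigenvalues $\gamma_1,\dots,\gamma_k$. For $\gamma_j>0$, let $u_j$ be corresponding orthonormal eigenvectors of $\sum_{i\le k}v_iv_i^*$, and let $u_j=0$ otherwise. Define
$$\mu_j=\frac z{|\gamma_j-z|},\qquad \rho_j=\frac{\gamma_j}{|\gamma_j-z|}\le1+\mu_j,\qquad \Psi_k(z)=\sum_j\mu_j^q .$$
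The constants $\Lambda,\alpha,z_0$ are chosen below. Set $z_{k+1}=z_k/(1-\Lambda/N)$ in case (i) and $z_{k+1}=z_k/(1+\Lambda/N)$ in case (ii).

The invariant is that $z_k$ lies strictly on its side of the spectrum and $\Psi_k(z_k)\le\alpha^qN$. It holds for $k=0$. It proves the lemma when $k=K$, because $z_K/z_0\in[e^{-2\Lambda},e^{2\Lambda}]$. Assume it at time $k$, and evaluate $\mu_j,\rho_j$ at $z=z_{k+1}$. Put
$$\theta_j=|u_j^*v_{k+1}|^2,\qquad S=\sum_j\theta_j\rho_j,\qquad Y_k=\sum_j\theta_j\rho_j\mu_j^q,$$
and let $\mathbb E_k$ denote expectation given $v_1,\dots,v_k$.

*Moving the barrier.* Each $\mu_j$ is convex in $z$, does not increase as $z$ moves away from the spectrum, and satisfies $|z\mu_j'|=\mu_j\rho_j$. Since $|z_k-z|=\Lambda z/N$,
$$\Psi_k(z_k)-\Psi_k(z)\ge\frac{q\Lambda}N\sum_j\rho_j\mu_j^q\ge2\Lambda\,\mathbb E_kY_k. \tag{1}$$

*Adding the vector.* The invariant gives $\sum_j\mu_j\le\alpha N$ by Hölder's inequality. It also gives $\mu_j\le\alpha N^{1/q}\le n^{1/4}$. Apply Lemma A.1 to $\sum_j\rho_ju_ju_j^*$, whose norm is at most $2n^{1/4}$, and to $\sum_j\rho_j\mu_j^qu_ju_j^*$, whose trace is $O(n^{1/4}N)$. W.o.p.,
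$$S\le K/N+\alpha+o(1),\qquad Y_k\le N/\sqrt n. \tag{2}$$
Consider the Schur complement
$$s(x)=\frac{\det(G_{k+1}-xI)}{\det(G_k-xI)}=\|v_{k+1}\|_2^2-x-\sum_j\frac{\theta_j\gamma_j}{\gamma_j-x}.$$

- In case (i), take $z_0=2\alpha+6$. Then $-s(z)\ge z-1-S\ge z/2\ge\max(S,1)$. Put $\zeta=2$.
- In case (ii), take $\alpha=\eta/8$ and $z_0\le\eta/8$. Then $s(z)=1-z-S\ge\eta/2$. Put $\zeta=2z_0/\eta$.

In both cases the sign of $s(z)$ shows that $z$ is on the correct side of the spectrum of $G_{k+1}$. Moreover, $1/|s|$ and $S/|s|$ are at most $2/\eta$, and $z/|s|\le\zeta$.

For $1\le r\le q$, differentiation and Hölder's inequality give
$$\Big|\frac{z^rs^{(r)}(z)}{s(z)}\Big|\le\zeta\,\mathbf 1[r=1]+\frac{r!}{|s|}\sum_j\theta_j\rho_j\mu_j^r\le\zeta\,\mathbf 1[r=1]+\frac{2\,r!}\eta Y_k^{r/q}.$$
The determinant formula shows that
$$\Psi_{k+1}(z)-\Psi_k(z)=\pm\frac{z^q}{(q-1)!}(\log|s|)^{(q)}(z).$$
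This derivative is a fixed linear combination of products of the ratios $s^{(r)}/s$ whose orders sum to $q$. Hence
$$\Psi_{k+1}(z)-\Psi_k(z)\le\Lambda(\zeta^q+Y_k) \tag{3}$$
for a constant $\Lambda$ that depends only on $q$ and $\eta$. This fixes $\Lambda$. We then ensure $2\Lambda\zeta^q\le\alpha^q$ by taking $\alpha$ large in case (i) and $z_0$ small in case (ii).

*Summing the steps.* As long as (2) holds, (1) and (3) give
$$\Psi_{k+1}(z_{k+1})\le\Lambda\zeta^qN+\Lambda U_k,\qquad U_k=\sum_{i\le k}\big(\min(Y_i,N/\sqrt n)-2\,\mathbb E_iY_i\big).$$
Stop $U_k$ once the invariant fails. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp(\sqrt n\,U_k/N)$ is a supermartingale. By the maximal inequality, $U_k\le\zeta^qN$ for all $k$, except with probability $e^{-\zeta^q\sqrt n}$. So w.o.p. the invariant never fails. ∎

**Lemma A.3.** *Let $K\le(1-\varepsilon)D$ and fix a training set. Then $v(\sigma)=TP_\sigma$ with $\|T\|=O(Q^{-1/2})$. W.o.p., $G$ is invertible and*
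$$\|H\|\le C,\qquad H_{kk}\ge1,\qquad |H_{kl}|\le n^{-2/5}\quad(k\ne l).$$

*Proof.* Restricting the training entries to rankings that permute only the training set shows that $N\ge D(\lceil(1-3\delta)n\rceil)$. Therefore $N=\Theta(Q^2)$ and $K\le(1-\varepsilon/2)N$.

By construction, $\mathbb Evv^\top=I/N$. The span of the $\varphi_j$ is invariant under relabeling positions. Hence $\sum_j\varphi_j(\sigma)^2$ does not depend on $\sigma$, and $\|v\|_2=1$.

In a suitable orthonormal basis, $P_\sigma$ is block diagonal with irreducible blocks. Choose one block $P_\sigma^\nu$ of each type. Any linear function of $P_\sigma$ can be written as $\varphi=\sum_\nu\langle Z_\nu,P^\nu_\sigma\rangle$, with $Z_\nu$ linear in $\varphi$. Schur orthogonality gives
$$\mathbb E\varphi^2=\sum_\nu\|Z_\nu\|_2^2/d_\nu\ge Q^{-1}\sum_\nu\|Z_\nu\|_2^2.$$
Thus $v=TP_\sigma$ with $\|T\|\le\sqrt{Q/N}$. Lemma A.2(ii) now gives $\|H\|\le C$. Also $H_{kk}\ge1/G_{kk}=1$.

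Let $G'$ be $G$ without row and column $l$. Block inversion gives
$$H_{kl}=-H_{ll}\;u\cdot v(\sigma_l),\qquad u=\sum_{j\ne l}(G'^{-1})_{kj}\,v(\sigma_j).$$
The vector $u$ is independent of $\sigma_l$, and $\|u\|_2^2=(G'^{-1})_{kk}\le\|H\|$ by interlacing. Lemma A.1 with $\Gamma=uu^\top$ yields $|H_{kl}|=O(n^{-1/2}\log n)$. ∎

### A.2 Results on the Power Map

To *reveal* an item is to condition on its positions in all $K$ rankings. After some items are revealed, the rankings remain independent, and each is a uniform bijection from the unrevealed items to its free positions. We always leave the check items unrevealed.

For a frame $p$ of unrevealed items and each ranking, the following hold conditionally.

- **(P1)** $a_{p,J}(\sigma)$ is zero or a power of $\omega$, and it is nonzero for exactly $R^m$ sets $J$.
- **(P2)** $\Pr(a_{p,J}(\sigma)\ne0)\le C/Q$.
- **(P3)** Cyclically shifting the positions within one group preserves the law of $\sigma$. It multiplies by $\omega$ the statistics of every frame containing that group. In particular, $\mathbb E\,a_{p,J}(\sigma)^j=0$ for $0<j<R$.

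**Lemma A.4.** *Let $K\le Q^2$, and let $F$ be the power map of an unrevealed block of size $b\ge n/\log n$ that avoids the check items. Let $c,h\in\mathbb C^K$ depend only on revealed items, with $\|c\|_\infty\le1$, $\|c\|_2^2\le Q$ and $\|h\|_2\le1$. Then w.o.p.:*

*(i) $|h\cdot(F(c)-c^q)|\le n^{-1/3}$.*

*(ii) $\displaystyle\frac{\|F(c)\|_2^2}Q\le C\Big(\frac nb\Big)^m\Big[\Big(\frac{\|c\|_2^2}Q\Big)^q+\frac{\|c\|_{2q}^{2q}}Q+n^{-1/3}\Big]$.*

*Proof.* We write $\tilde O$ for bounds up to powers of $\log n$. The variables below are polynomially bounded, so a bound $\tilde O(1)$ that holds w.o.p. also holds in $L^r$ for each fixed $r$.

*One frame.* Fix an unrevealed frame $p$. Put $a_{kJ}=a_{p,J}(\sigma_k)$, $x_J=\sum_kc_ka_{kJ}$ and $u_J=\sum_kh_ka_{kJ}$, and define
$$Z_p=\sum_Ju_Jx_J^q,\qquad W_p=\sum_J|x_J|^{2q}.$$
Expand $u_Jx_J^q$ into monomials of degree $R$ in the independent variables $a_{kJ}$. By (P3), only the pure powers $a_{kJ}^R=|a_{kJ}|$ can have nonzero mean. By (P1),
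$$\mathbb EZ_p=R^m\,h\cdot c^q. \tag{4}$$
Rosenthal's inequality and (P2) give
$$\mathbb EW_p\le CQ\big[(\|c\|_2^2/Q)^q+\|c\|_{2q}^{2q}/Q\big]. \tag{5}$$

By (P2) and Bernstein's inequality, w.o.p. $|x_J|$ and $\sum_k|c_k|^2|a_{kJ}|$ are at most $\log^2n$ for all $J$. In particular, $W_p=\tilde O(Q)$. The vector $(u_J)_J$ is a sum of independent centered vectors of norms $R^{m/2}|h_k|$. The bounded differences inequality gives $\sum_J|u_J|^2=\tilde O(1)$ w.o.p.

Resample the unrevealed part of $\sigma_k$, obtaining $a'_{kJ}$ and $Z_p^{(k)}$. At most $2R^m$ terms of $Z_p$ change, and the term $J$ changes by $\tilde O(|h_k|+|c_k||u_J|)$. Hence w.o.p.
$$\sum_k|Z_p-Z_p^{(k)}|^2=\tilde O\Big(1+\sum_J|u_J|^2\sum_k|c_k|^2\big(|a_{kJ}|+|a'_{kJ}|\big)\Big)=\tilde O(1).$$
The moment form of the Efron–Stein inequality (Boucheron et al., 2005, Theorem 2) gives, for a function $Z$ of independent variables and $r\ge2$,
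$$\|Z-\mathbb EZ\|_{L^r}\le C_r\Big\|\Big(\sum_k|Z-Z^{(k)}|^2\Big)^{1/2}\Big\|_{L^r}.$$
So $\|Z_p-\mathbb EZ_p\|_{L^r}=\tilde O(1)$ for each fixed $r$.

*All frames.* Index the frames of the block by $\mathbb Z_b^m$, and partition them into cosets of the subgroup generated by $(1,\dots,1)$. Each coset consists of $b$ disjoint frames. Reveal these one at a time. The bounds above hold conditionally at every step, and the right sides of (4) and (5) do not change.

By Burkholder's inequality, the coset averages of the conditionally centered variables $Z_p$ and $W_p/Q$ have $L^r$ norm $\tilde O(b^{-1/2})$. By Markov's inequality with $r$ arbitrarily large, w.o.p. they are at most $n^{-1/3}$ in modulus for all cosets. Averaging over the cosets and using (4) proves (i). It also bounds $b^{-m}\sum_pW_p$ by the right side of (5) plus $Qn^{-1/3}$.

*The Euclidean norm.* Let $A$ be the matrix with columns $a_{p,J}$. Then
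$$\|F(c)\|_2^2\le(Rb)^{-2m}\|A\|^2\sum_pW_p,$$
so (ii) follows once $\|A\|^2\le CQ$ w.o.p.

We verify this without conditioning. The rows of $A$ are independent and have squared norm $(Rb)^m\le Q$. By (P3), statistics of distinct frames are uncorrelated. Within a frame, (P1) and (P2) give
$$\mathbb E\Big|\sum_Jz_Ja_{p,J}(\sigma)\Big|^2\le R^m\sum_J|z_J|^2\Pr(a_{p,J}(\sigma)\ne0)\le C\|z\|_2^2/Q.$$
Each statistic uses $O(1)$ entries of $P_\sigma$, and each entry is used by at most one statistic. So a row is the image of $P_\sigma$ under a map of bounded norm. Lemma A.2(i), applied with $N=Q^2$ to the rows divided by $C\sqrt Q$, completes the proof. ∎

### A.3 Recovery Results

We first follow the algorithm for a fixed layout and the assignment $\tau$ that agrees with $\sigma_1$. We reveal the training set, the seed items and the blocks in this order, and we assume the conclusions of Lemma A.3.

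For $c=c_1(e_1+g)$ with $c_1\ne0$ and $g_1=0$, define the error
$$\Delta(c)=\max\big\{\|g\|_{2q},\ \|g\|_2/\sqrt Q\big\}.$$
Call a vector $\xi$ *negligible* if $\|\xi\|_\infty=O(n^{-1/3})$ and $\|\xi\|_2=O(Q)$. Since $q=9m$, such a vector satisfies
$$\|\xi\|_{2q}\le\|\xi\|_\infty^{1-1/q}\|\xi\|_2^{1/q}=O(n^{-5/27})\le n^{-1/6}. \tag{6}$$
The vector $He_1-H_{11}e_1$ is negligible by Lemma A.3. For $c$ as in Lemma A.4, the vector $H(F(c)-c^q)$ is negligible w.o.p. To see this, apply part (i) to the normalized rows of $H$, and use part (ii) for the Euclidean norm.

**Lemma A.5.** *For every sufficiently large constant $t$, with probability $1-O(Q^{-5})$ we have $\Delta(c^{[0]})\le C/\sqrt t$, where $C$ does not depend on $t$.*

*Proof.* In this proof, constants $C$ do not depend on $t$, while those in $O(\cdot)$ may. Condition on the training items and on the positions of the seed items in $\sigma_1$.

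We have $y^{(s)}_1=t$. For each $s$, the other coordinates of $y^{(s)}$ are independent, centered and bounded by $t$. Their variances are at most $Ct/Q$ by (P2) and (P3). Put $d^{(s)}=Hy^{(s)}$. Bernstein's inequality and Lemma A.3 give, w.o.p.,
$$\|d^{(s)}\|_2^2\le CtQ,\qquad |d^{(s)}_k-H_{kk}y^{(s)}_k|\le n^{-1/3}\quad\text{for all }k. \tag{7}$$
For the second bound, note that the terms $H_{kl}y^{(s)}_l$ with $l\neq k$ are $O(n^{-2/5})$ and have total variance $O(1/Q)$.

Let $\pi$ be the entrywise product of $d^{(1)},\dots,d^{(q)}$. By (7), $(t/2)^q\le|\pi_1|\le(Ct)^q$. We claim that the remainder $\pi'=\pi-\pi_1e_1$ satisfies $\|\pi'\|_2\le C$.

For $k\ne1$, let $N_k$ count the seed frames with $a_{p,J_p}(\sigma_k)\ne0$. If $N_k\le2$, then at least $q-2$ factors of $\pi_k$ are at most $n^{-1/3}$ in modulus. These coordinates contribute $O(Q^2n^{-2(q-2)/3})=o(1)$ to $\|\pi'\|_2^2$.

Repeated use of (P2) gives $\Pr(N_k=j)=O(Q^{-j})$. By independence,
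$$\mathbb E\prod_{k\ne1}Q^{N_k\mathbf 1[N_k\ge3]/3}\le\big(1+O(Q^{-2})\big)^K=O(1).$$
Hence $\sum_kN_k\mathbf 1[N_k\ge3]<15$ with probability $1-O(Q^{-5})$. In that case at most four coordinates remain, and each has $|y^{(s)}_k|<15$ for all $s$. By (7), this proves the claim.

The polarization identity states that
$$\pi=\frac1{2^qq!}\sum_\chi\chi_1\cdots\chi_q\Big(\sum_s\chi_sd^{(s)}\Big)^q.$$
By (7), each $\sum_s\chi_sd^{(s)}$ equals $Ct\,c$ for a vector $c$ with $\|c\|_\infty\le1$ and $\|c\|_{2q}^{2q}\le\|c\|_2^2\le Q/t$. Reveal the seed items and apply Lemma A.4 to these vectors. Since $n/b_0\le C$ and $F_0$ is homogeneous of degree $q$, w.o.p.
$$\|t^{-q}c^{[0]}\|_2\le C\sqrt{Q/t},\qquad t^{-q}c^{[0]}=t^{-q}\pi_1H_{11}e_1+t^{-q}H\pi'+\xi,$$
with $\xi$ negligible. The coefficient $t^{-q}\pi_1H_{11}$ has modulus at least $2^{-q}$. By (6), the other two terms have $\ell_{2q}$ norm at most $Ct^{-q}+n^{-1/6}$ in total. The lemma follows. ∎

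**Lemma A.6.** *If $t$ is a sufficiently large constant, then step 1 sets $\tau(i)=\sigma_1(i)$ with probability $1-O(Q^{-5})$.*

*Proof.* The iteration is homogeneous, so we may write $c=c^{[\ell-1]}=e_1+g$. Suppose that $\Delta=\Delta(c)$ is below a small constant. Then Lemma A.4 applies, and w.o.p.
$$c^{[\ell]}=H_{11}e_1+Hg^q+\xi,\qquad \|c^{[\ell]}\|_2\le C(\ell+1)^m\sqrt Q\,(\Delta^q+n^{-1/6}),$$
with $\xi$ negligible. Moreover,
$$\|Hg^q\|_{2q}\le\|Hg^q\|_2\le C\|g\|_{2q}^q\le C\Delta^q.$$
Together with (6), this gives $|c^{[\ell]}_1|\ge1/2$ and, for a constant $C_0$,
$$\Delta(c^{[\ell]})\le C_0(\ell+1)^m\big(\Delta(c^{[\ell-1]})^q+n^{-1/6}\big). \tag{8}$$

Choose a small $\beta\le1/2$ such that $2C_0(\ell+1)^m\beta^{2^{\ell-1}}\le1$ for all $\ell\ge1$. Then choose $t$ so that Lemma A.5 gives $\Delta(c^{[0]})\le\beta$. We claim that
$$\Delta(c^{[\ell]})\le\max\{\beta^{2^\ell},n^{-1/7}\}\qquad(0\le\ell\le L).$$
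Indeed, if this holds for $\ell-1$, then the right side of (8) is at most $\frac12\Delta(c^{[\ell-1]})^2+\frac12n^{-1/7}$. In particular, $\Delta(c^{[L]})\le n^{-1/7}$.

Normalize $c^{[L]}=e_1+g$. The reading frames are still unrevealed. So $g\cdot a_{p,J}$ is a sum of independent centered terms of size at most $n^{-1/7}$, with total variance $O(n^{-2/7})$. W.o.p. its modulus is at most $1/5$ for both frames and all $J$.

Step (c) then selects exactly the sets $J$ with $a_{p,J}(\sigma_1)\ne0$. Their union is the image under $\sigma_1$ of the items of $p$. The two images meet exactly in $\sigma_1(i)$. ∎

**Proof of Theorem 4.4.** *Running time.* There are $n^{O(1)}$ assignments. All arithmetic is exact in the fixed number field $\mathbb Q(\omega)$. With a common denominator, an iteration multiplies the bit length by $O(1)$ and adds a polynomial amount. After $L=O(\log\log n)$ iterations the bit length is still polynomial. The test $X=P_\sigma$ is done by reading the candidate $\Pi_\sigma$ from $X$, as in Section 3.

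*Every ranking is output.* By Lemma A.3, w.o.p. the Gram matrices of all layouts are invertible. Then the $P_{\sigma_k}$ are linearly independent, and an element of $V$ is determined by its rows without check items.

By symmetry, Lemma A.6 applies to each $\sigma_k$. A union bound over rankings and items gives failure probability $O(nQ^2Q^{-5})=O(n^{-2})$. Outside this event, the assignment that agrees with $\sigma_k$ yields $\tau=\sigma_k$ on all non-check items. Step 2 then finds $X=P_{\sigma_k}$.

*Nothing else is output.* Fix any assignment and reveal all non-check items. This determines whether the Gram matrices are invertible. If they are, it also determines whether step 2 finds a matrix $X=X(c)$, and it determines $c$. An output requires $\sum_kc_k\Pi_{\sigma_k}$ to be a permutation matrix. If $c$ has only one nonzero coordinate, any output is one of the $\sigma_k$. So suppose that $c_k,c_l\ne0$ with $k\ne l$.

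Form $h=\lfloor\delta n/2\rfloor$ disjoint pairs of check items. For each ranking and each pair, condition on the unordered set of its two positions, and reveal any unpaired items. What remains is one independent fair bit for each ranking and pair.

Unconditionally, two given rankings have equal position sets on at least $h/2$ pairs with probability at most $2^h(C/n^2)^{h/2}$. So w.o.p. every two rankings differ on at least $h/2$ pairs.

Take a pair $\{i,i'\}$ on which $\sigma_k$ and $\sigma_l$ differ, and fix the bits of the other rankings. Suppose that row $i$ of $\sum_rc_r\Pi_{\sigma_r}$ is a coordinate vector for all four values of the two remaining bits. Let $\{j,j'\}=\sigma_k(\{i,i'\})$. Flipping the bit of $\sigma_k$ changes the row by $\pm c_k(e_j-e_{j'})$, so the row takes exactly the two values $e_j$ and $e_{j'}$. The same reasoning for $\sigma_l$ shows that $\sigma_l(\{i,i'\})=\{j,j'\}$, a contradiction.

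Each such pair therefore rules out a permutation matrix with probability at least $1/4$, independently. An output occurs with probability at most $(3/4)^{h/2}$. A union bound over the assignments finishes the proof. ∎

**Proof of Theorem 4.3.** Let $E\le Q^2$ be the number of entries of $M$. Let $\tilde M\in2^{-B}\mathbb Z^E$ satisfy $\|\tilde M-M\|_\infty\le2^{-B}$. Compute an LLL-reduced basis of the lattice
$$\{(u,\,2^B\langle u,\tilde M\rangle):u\in\mathbb Z^E\}.$$
This takes polynomial time. If the lattice contains $j$ independent vectors of length at most $x$, then the first $j$ basis vectors have length at most $2^{(E-1)/2}x$ (Lenstra et al., 1982, Proposition 1.12).

By Cramer's rule and Hadamard's inequality, $V^\perp$ has a basis of integer vectors of length $\exp(O(Q^2\log n))$. For $u\in V^\perp$, the last lattice coordinate is at most $\|u\|_1$ in modulus. So at least $\dim V^\perp$ reduced basis vectors have length at most $W=\exp(CQ^2\log n)$.

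Conversely, fix the rankings and an integer vector $u\notin V^\perp$ with $\|u\|_2\le W$. Its lattice vector has length at most $W$ only if $|\langle u,M\rangle|\le2^{-B}(1+Q)W$. Now $\langle u,M\rangle=\sum_kw_k\langle u,P_{\sigma_k}\rangle$ has a nonzero integer coefficient, so its density is at most $1/(w_+-w_-)$.

There are at most $(3W)^E$ such vectors $u$. For $B=C'Q^4\log n$ with $C'$ large, w.o.p. none of them gives a lattice vector of length at most $W$. The reduced basis vectors of length at most $W$ then give a basis of $V^\perp$, and hence of $V$. ∎

**Proof of Theorem 4.1.** Theorems 4.3 and 4.4 give the rankings. By Lemma A.3, w.o.p. every real $c$ satisfies
$$\|X(c)\|_2\ge\|TX(c)\|_2/\|T\|=\sqrt{c\cdot Gc}\,/\|T\|\ge\|c\|_2/C.$$
Since $\|\tilde M-M\|_2\le Q2^{-B}$, least squares returns the weights to within $O(Q2^{-B})$. ∎

**Proof of Corollary 4.5.** The output of the decoding algorithm depends only on $V$. Given a span $V$ of dimension $K$, the set $\{P_{\sigma_k}\}$ is uniform among the bases of $V$ that consist of matrices $P_\sigma$. If $V$ contains more than $K$ such matrices, basis exchange gives at least two such bases. The algorithm then fails with conditional probability at least $1/2$. By Theorem 4.4, with probability $1-O(n^{-2})$ the space $V$ has dimension $K$ and contains no further $P_\sigma$.

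Almost surely, $M$ lies in none of the countably many proper rational subspaces of $V$. So any set of matrices $P_\sigma$ whose span contains $M$ spans a space containing $V$. If the set has at most $K$ elements, it is a basis of $V$, and thus equals $\{P_{\sigma_k}\}$. Linear independence determines the weights. ∎

### A.4 Impossibility Result

**Proof of Theorem 4.2.** Fix a tuple of rankings, and let its span $V$ have dimension $d\le D$. Choose a basis among its matrices and condition on the other weights. The Gram determinant of this basis is a positive integer. Hence $M$ has density at most $C^D$ with respect to $d$-dimensional volume on $V$. Also $\|M\|_2\le w_+K\sqrt Q$, so $M$ lies in a ball of $V$ of volume at most $(CK\sqrt Q)^D$.

There are at most $(n!)^D$ possible spans. For each value of $M$, the estimate is correct for at most $K^K$ tuples, and each tuple has probability $(n!)^{-K}$. Integrating over each span bounds the success probability by
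$$(n!)^{D-K}K^K(CK\sqrt Q)^D\le\exp\Big(-\frac\varepsilon{1+\varepsilon}K\log n!+O(Kn)\Big)=o(1).$$
For a randomized estimator, condition on its randomness. ∎
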